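\documentclass[9pt,technote,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\clip}{\operatorname{clip}}

\allowdisplaybreaks

\begin{document}
\title{The Price of Scale-Invariance in Kinetic Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor is scale-invariant if multiplying its input by a constant leaves its response unchanged. Ordinary differential equations can have this property exactly, and Lang's normal form attributes it to an integral feedback which estimates the scale.
Here, we determine what the property costs a molecular system with finitely many states. We consider Markov kinetic schemes with rates rational in the input, whose mean activity responds to a doubling of the input by at least a fixed amount $\gamma\le 1/50$. The least number of binding steps needed for invariance up to an error $\eps$ over an $R$-fold range is $(1+o(1))\log R\,\log(1/\eps)/(2\pi^2)$, as $R\to\infty$ with $\log\log R\ll\log(1/\eps)\ll(\log R)^2$. The lower bound holds for every topology and every response shape, at or away from equilibrium. It is attained by a quantized, noisy version of the integral feedback. Furthermore, the effective dissociation constants of all asymptotically optimal schemes have the same limiting distribution, that of a geometric ladder.
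Three examples treat mass-action kinetics, equilibrium receptors, and a class of two-stage feed-forward schemes which, for $\log(1/\eps)\ll\log R$, costs twice as much as feedback.
\end{abstract}

\section{Introduction}
Many biological sensors respond to relative changes of a stimulus and ignore its absolute level. This property is called scale-invariance or fold-change detection \cite{Goentoro2009,Shoval2010}; see \cite{Adler2018,Sontag2026} for reviews. In experiments, for example on bacterial chemotaxis \cite{Lazova2011}, it holds with finite accuracy and over finite ranges of the input.

The theory of exact invariance is well developed for ordinary differential equations. Under mild assumptions, invariance is equivalent to a symmetry of the state space \cite{Shoval2010,Shoval2011}. By straightening this symmetry, Lang \cite{Lang2021} obtained a normal form in which an integrator $\hat p$ estimates the logarithm of the scale, while the rest of the system only sees the rescaled input $\hat u=e^{-\hat p}u$. He concluded that invariance has a single mechanism, and that feedback and feed-forward loops differ mainly in their coordinates.

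The integrator of this normal form is a real number, whereas a receptor has finitely many states and jumps between them at random. Ladders of modification states with graded responsiveness are the classical substitute \cite{Asakura1984,Barkai1997}. They can implement integral feedback \cite{Yi2000}, and Friedlander and Brenner \cite{Friedlander2011} showed that they enlarge the dynamic range where three-state models fail to do so. These studies concern particular architectures. A lower bound on the invariance error is known for differential equations which rely on a separation of timescales \cite{Skataric2015}. Closest in spirit to our work is the theorem of Owen and Horowitz \cite{Owen2023} that the size of any kinetic scheme limits its steady-state sensitivity. To our knowledge, no corresponding law is known for scale-invariance.

It is therefore open how large a finite scheme must be to reach a given range and accuracy, and whether some other mechanism is cheaper than integral feedback. In this article, we answer both questions to leading order. For schemes with rational rates and a fixed small response amplitude, and for $\log\log R\ll\log(1/\eps)\ll(\log R)^2$, accuracy $\eps$ over an $R$-fold range costs
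\[
(1+o(1))\,\frac{\log R\,\log(1/\eps)}{2\pi^2}
\]
binding steps, and a finite version of Lang's normal form pays exactly this price. Such products of logarithms are familiar from Zolotarev's problems in rational approximation \cite{Beckermann2017}, and our lower bound uses a product introduced by Newman \cite{Newman1964}. The difference is that no function to be approximated is given here. The scheme may choose its response freely, and the bound has to follow from the approximate symmetry alone.

\section{Background and Notation}\label{sec:background}
A \emph{kinetic scheme} is a system
\begin{subequations}\label{scheme}
\begin{align}
\frac{d}{dt}x(t)&=A(u(t))\,x(t)\\
y(t)&=h^Tx(t),
\end{align}
\end{subequations}
where $x(t)$ is a probability vector on finitely many states and $h$ has entries in $[0,1]$. For every $u>0$, the matrix $A(u)$ is irreducible, has nonnegative off-diagonal entries, and has zero column sums. Its entries are rational functions of $u$. We do not assume detailed balance.

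We can write
\begin{equation}\label{steps}
A(u)=A_0+\sum_{k\ge1} r_k(u)A_k
\end{equation}
with real rational functions $r_k$ and constant real matrices, where $A_k$ has rank one for $k\geq1$. The \emph{number of binding steps} $N$ is the least possible value of $\sum_k\deg r_k$. A reaction with mass-action or Michaelis--Menten kinetics thus counts at most once, and a reaction with integer Hill coefficient $j$ at most $j$ times. Input-independent reactions are free. We speak of a \emph{mass-action scheme} if $A$ is affine in $u$. In this case, $N$ is at most the number of states that can be left by an input-dependent reaction, which is the size used in \cite{Owen2023}.

The entries of the steady state $\bar x(u)$ are rational and bounded on $(0,\infty)$. Their least common denominator therefore has the form
\begin{equation}\label{denominator}
D(u)=\prod_{k=1}^n(u+K_k),\qquad K_k\in\mathbb{C}\setminus(-\infty,0],
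\end{equation}
with real coefficients, and the corresponding numerators have degree at most $n$. We call the $K_k$ the \emph{effective dissociation constants}; for a single binding site, $K_1$ is the usual one. Each entry of $\bar x$ is a minor of $A(u)$ divided by the same sum of minors, and every minor is affine in each $r_k$. Clearing denominators gives $n\le N$.

Admissible inputs are piecewise continuous functions $u:\RR\to[1,R]$ which are constant for $t<0$. The scheme starts in the steady state for this constant. An input is a \emph{step} if it is also constant for $t\ge0$. The scheme is \emph{$\eps$-invariant} on $[1,R]$ if
\begin{equation}\label{invariance}
|y_u(t)-y_{e^pu}(t)|\le\eps\qquad\text{for all }t\ge0
\end{equation}
whenever $u$ and $e^pu$ are both admissible. If (\ref{invariance}) is only required for a class of inputs, such as steps, we say so. To exclude schemes which ignore their input, we say that a scheme has \emph{gain at least $\gamma$} if $|y(t)-y(0)|\ge\gamma$ for some $t$ and some admissible step that doubles the input. Logarithms are natural, and
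\[
L=\log R,\qquad \Lambda=\log(1/\eps),\qquad \mu(s)=\frac{e^s}{1+e^s}.
\]

We use two published estimates. The first is a weak form of the rational Bernstein inequality \cite{Borwein1996}. If $f$ is rational, $|f|\le1$ on $\RR$, and the poles of $f$, with multiplicity, are among the non-real numbers $a_1,\dots,a_r$, then
\begin{equation}\label{bernstein}
|f'(\tau)|\le\sum_{j=1}^r\frac{2|\im a_j|}{|\tau-a_j|^2},\qquad\tau\in\RR.
\end{equation}
The second concerns the trapezoidal rule \cite[Thm.~5.1]{Trefethen2014}. Let $\nu\ge1$, and let $F$ be analytic in the strip $|\im x|<\pi-1/\nu$. Suppose that $F$ tends to zero uniformly at both ends of the strip, and that the integral of $|F|$ along every horizontal line is at most $M$. Then
\begin{equation}\label{trapezoid}
\Big|\frac1\nu\sum_{j\in\ZZ}F(j/\nu)-\int_\RR F\Big|\le\frac{2M}{e^{2\pi^2\nu-2\pi}-1}.
\end{equation}
In this strip, $\mu$ is analytic and $|\mu|\le1/\sin(1/\nu)\le2\nu$.

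\section{The Price of Invariance}
We first define a finite counterpart of the normal form of \cite{Lang2021}. Fix an integer $\nu\ge1$ and put $\kappa=\pi\sqrt{2\nu}$. Let $p_-$ be the largest multiple of $1/\nu$ that is at most $-4\kappa$, and $p_+$ the smallest one that is at least $L+4\kappa$. The multiples of $1/\nu$ in $[p_-,p_+]$ are the \emph{rungs}. The \emph{ladder} has the states $(\hat p,\sigma)$, with $\hat p$ a rung and $\sigma=\pm1$. At each tick of a Poisson clock of rate one, it performs, in this order, the updates
\begin{subequations}\label{ladder}
\begin{align}
\hat p&\leftarrow\clip(\hat p+\sigma+\xi)\label{ladder1}\\
\hat u&=e^{-\hat p}u(t)\label{ladder2}\\
\sigma&\leftarrow\begin{cases}+1&\text{with probability }\hat u/(1+\hat u)\\-1&\text{otherwise.}\end{cases}\label{ladder3}
\end{align}
\end{subequations}
Here, $\clip$ is the projection onto $[p_-,p_+]$, and $\xi\in\ZZ/\nu$ is drawn afresh with probabilities proportional to $e^{-\kappa\xi^2/2}$. The output is $y=\PP(\sigma=1)$. Equations (\ref{ladder1})--(\ref{ladder2}) correspond to the common part of the normal form, with $\sigma$ as the adaptation error. The noise $\xi$ hides the positions of the rungs, as dither does in a quantizer \cite{Gray1993}.

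\begin{theorem}\label{thm:main}
Fix $0<\gamma\le1/50$, and let $R\to\infty$ and $\eps\to0$ such that $\Lambda/\log L\to\infty$ and $\Lambda/L^2\to0$.

(i) Among the kinetic schemes with gain at least $\gamma$ which are $\eps$-invariant on $[1,R]$, the least number of binding steps is
\begin{equation}\label{law}
(1+o(1))\frac{L\Lambda}{2\pi^2}.
\end{equation}
The ladder (\ref{ladder}) attains this value. The value is the same if invariance is only required for steps.

(ii) For every family of such schemes attaining (\ref{law}), the empirical distribution of the pairs $(L^{-1}\log|K_k|,\ \arg K_k)$ converges weakly to the uniform distribution on $[0,1]\times\{0\}$.
\end{theorem}

We prove necessity and sufficiency as two non-asymptotic results. Necessity is local: every sufficiently long part of the range needs its own share of dissociation constants. We write $s_+=\max(s,0)$.

\begin{theorem}\label{thm:lower}
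For every $\gamma\in(0,1]$, there is a constant $C$ with the following property. If a kinetic scheme has gain at least $\gamma$ and is $\eps$-invariant on $[1,R]$ for steps, with $0<\eps\le1/C$, then every interval $I\subseteq[0,L]$ satisfies
\begin{equation}\label{local}
\sum_{k:\,\log|K_k|\in I}\Big(1-\frac{|\arg K_k|}{\pi}\Big)\ \ge\
\frac{1}{2\pi^2}\Big(|I|-C\log(n+2)\log\Lambda\Big)_+\Big(\Lambda-\log\log\big(3+\tfrac nL\big)-C\Big)_+ .
\end{equation}
\end{theorem}

The theorem follows from a statement about rational functions, which we use again in Section~\ref{sec:ff}.

\begin{lemma}\label{lem:kernel}
For every $\gamma\in(0,1]$, there is a constant $C$ with the following property. Let $D$ be a real polynomial of the form (\ref{denominator}). Let $G:\RR\times[0,L]\to[0,1]$ be continuous, with $G(p,q)=P_q(e^p)/D(e^p)$ for real polynomials $P_q$ of degree at most $n$. Let $\varphi:[-L,L]\to[0,1]$ be continuous, with $|\varphi(a)-\varphi(0)|\ge\gamma/2$ for some $|a|\le1$. If $0<\eps\le1/C$ and
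\begin{equation}\label{approx}
|G(p,q)-\varphi(p-q)|\le\eps\qquad\text{on }[0,L]^2,
\end{equation}
then (\ref{local}) holds for every interval $I\subseteq[0,L]$.
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants depending only on $\gamma$. We may assume $L\ge8$, since otherwise the right side of (\ref{local}) vanishes. Extend $\varphi$ by zero to $\RR$, and put $\ell=\log(3+n/L)$. Square roots are taken with positive real part.

\emph{Step 1: regularity of $\varphi$.} Apply (\ref{bernstein}) to $P_q(\tau^2)/D(\tau^2)$, whose poles are among the $\pm i\sqrt{K_k}$. Each term in (\ref{bernstein}) has integral $2\pi$. Thus $|\partial_pG(p,q)|\le\Theta(p)$, where $\Theta$ is independent of $q$ and $\int\Theta\le4\pi n$. For $-2\le s\le s'\le2$ and $q\in[2,L-2]$, (\ref{approx}) gives
$|\varphi(s')-\varphi(s)|\le2\eps+\int_{q+s}^{q+s'}\Theta$.
The average of the last term over $q$ is at most $8\pi(n/L)(s'-s)$. Since also $0\le\varphi\le1$, we get
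\begin{equation}\label{regular}
|\varphi(s)-\varphi(s_0)|\le2\eps+8\pi e^{\ell}|s-s_0|\qquad\text{for }s\in\RR,\ s_0\in\{0,a\}.
\end{equation}

\emph{Step 2: an analytic function which detects the response.} For $0<\eta\le1/2$, put $\lambda=(1-\eta)/2$ and
\[
\psi_0(\zeta)=\frac{\tanh(\lambda\zeta)-\tanh(\lambda(\zeta-a))}{2\pi}.
\]
This function is analytic and bounded on the closed strip $\Sigma=\{0\le\im\zeta\le\pi\}$. On the upper boundary, $\im\psi_0(s+i\pi)=\rho(s)-\rho(s-a)$, where
\[
\rho(s)=\frac{\sin\pi\eta}{2\pi(\cosh2\lambda s-\cos\pi\eta)}.
\]
The elementary integral
\begin{equation}\label{elementary}
\int_\RR\frac{\sin\alpha}{\cosh s-\cos\alpha}\,ds=2(\pi-\alpha),\qquad0<\alpha<\pi,
\end{equation}
shows that $\rho$ is a probability density. Moreover, $\rho(s)\le C\eta e^{-|s|/4}/(s^2+\eta^2)$, so that $\int|s|\rho(s)\,ds\le C\sqrt\eta$. Choose $\eta=c\gamma^2e^{-2\ell}$ with $c$ small, and let $\eps\le\gamma/32$. By (\ref{regular}), the $\rho$-averages of $\varphi$ around $0$ and $a$ are then within $\gamma/8$ of $\varphi(0)$ and $\varphi(a)$. Hence $|\int\varphi(s)\im\psi_0(s+i\pi)\,ds|\ge\gamma/4$.

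The modulus $|\psi_0(s+i\pi)|$ is at most $C/(|s|+\eta)+C/(|s-a|+\eta)$ for $|s|\le2$, and at most $Ce^{-|s|/2}$ otherwise. Therefore $\int(1+|s|)|\psi_0(s+i\pi)|\,ds\le C\ell$.

To localize, let $\chi(\zeta)=\exp(1-\cosh\zeta)$. For $|\im\zeta|\le\pi/4$, we have $|\chi(\zeta)|\le\exp(1-e^{|\re\zeta|}/4)$ and $|\chi(\zeta)-1|\le C|\zeta|$. Put
\[
\psi(\zeta)=\psi_0(\zeta)\chi(\zeta/W),\qquad
w(\zeta)=\frac{\chi(\zeta/4)}{\int_\RR\chi(s/4)\,ds},\qquad m=2W\log(4\Lambda).
\]
Replacing $\psi_0$ by $\psi$ changes the integral against $\varphi$ by at most $C\ell/W$. We take for $W\ge4$ a sufficiently large constant multiple of $\ell$, and obtain
\begin{equation}\label{detect}
\Big|\int_\RR\varphi(s)\im\psi(s+i\pi)\,ds\Big|\ge\frac\gamma8.
\end{equation}
The choice of $m$ gives
\begin{equation}\label{tails}
\begin{aligned}
\int_\RR|\psi(s+i\pi)|\,ds&\le C\ell,&\quad\int_{|s|>m/2}|\psi(s+i\pi)|\,ds&\le C\ell\eps,\\
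\int_\RR|w(s+i\pi)|\,ds&\le C,&\quad\int_{|s|>m/2}|w(s+i\pi)|\,ds&\le C\eps.
\end{aligned}
\end{equation}
Both $\psi$ and $w$ are real on $\RR$, where $w$ is an even probability density.

\emph{Step 3: continuation to negative inputs.} We set $u=-e^\zeta$, so that the physical inputs lie on the upper boundary of $\Sigma$. Consider the Newman product
\[
B(\zeta)=\prod_{k=1}^n\frac{e^{\zeta/2}-\sqrt{K_k}}{e^{\zeta/2}+\sqrt{K_k}}.
\]
On $\Sigma$, we have $\re e^{\zeta/2}\ge0$. Since the $K_k$ are closed under conjugation, $B$ is analytic on $\Sigma$, satisfies $|B|\le1$ there, and is real on $\RR$. Since $D(-e^\zeta)=\prod_k(\sqrt{K_k}-e^{\zeta/2})(\sqrt{K_k}+e^{\zeta/2})$, the function $B(\zeta)P_q(-e^\zeta)/D(-e^\zeta)$ is also analytic and bounded on $\Sigma$, and real on $\RR$.

Fix $p_0\in[m,L-m]$, and put $F(\zeta)=B(\zeta)^2w(\zeta-p_0)$ and $J=\int_\RR F>0$. We move integrals from the upper to the lower boundary of $\Sigma$, which the decay of $w$ permits. For every $q\in[0,L]$, this yields
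\begin{equation}\label{zero}
\im\int_\RR G(p,q)\,F(p+i\pi)\,\psi(p-q+i\pi)\,dp=0,
\end{equation}
because the integrand becomes real. It also yields $\int_\RR F(p+i\pi)\,dp=J$, and thus
\begin{equation}\label{nonzero}
\im\iint_{\RR^2}\varphi(p-q)\,F(p+i\pi)\,\psi(p-q+i\pi)\,dq\,dp=J\int_\RR\varphi(s)\im\psi(s+i\pi)\,ds.
\end{equation}
Integrate (\ref{zero}) over $q\in[0,L]$ and subtract the result from (\ref{nonzero}). The factor multiplying $F\psi$ in the difference has modulus at most $\eps$ on $[0,L]^2$, and at most $1$ elsewhere. Outside $[0,L]^2$, we have $|p-p_0|>m/2$ or $|p-q|>m/2$. By (\ref{tails}), the difference has modulus at most $C\ell\eps$. With (\ref{detect}), we conclude that
\begin{equation}\label{key}
\int_\RR B(p)^2\,w(p-p_0)\,dp\le C\ell\eps\qquad\text{for all }p_0\in[m,L-m].
\end{equation}

\emph{Step 4: counting.} Write $K_k=e^{p_k+i\theta_k}$ with $|\theta_k|<\pi$. On $\RR$, we have $-\log|B|=\sum_kU_k$, where
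\[
0\le U_k(p)=\frac12\log\frac{\cosh\frac{p-p_k}2+\cos\frac{\theta_k}2}{\cosh\frac{p-p_k}2-\cos\frac{\theta_k}2}\le\log\coth\frac{|p-p_k|}4.
\]
By (\ref{elementary}), the derivative of $\int U_k$ with respect to $|\theta_k|$ is $-\pi$. The integral vanishes at $|\theta_k|=\pi$, so $\int U_k=\pi(\pi-|\theta_k|)$. Jensen's inequality turns (\ref{key}) into
\[
\sum_k(w*U_k)(p_0)\ge\tfrac12(\Lambda-\log\ell-C).
\]
Put $d=4\log(n+2)$, and integrate over the $p_0\in I$ whose distance from both ends of $I$ is at least $m+d$. A term with $p_k\in I$ contributes at most $\pi(\pi-|\theta_k|)$. Both $w(s)$ and $\log\coth(|s|/4)$ are integrable against $e^{|s|/4}$, so all other terms together contribute at most $Cne^{-d/4}\le C$. Hence
\[
\sum_{p_k\in I}\pi(\pi-|\theta_k|)+C\ge\tfrac12(|I|-2m-2d)_+(\Lambda-\log\ell-C).
\]
Since $m+d\le C\log(n+2)\log\Lambda$, enlarging the constants gives (\ref{local}).
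\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t$ be the time in the definition of the gain. The response at this time to the step from $e^p$ to $e^q$ is
\[
G(p,q)=h^Te^{tA(e^q)}\bar x(e^p),
\]
which has the form required in Lemma~\ref{lem:kernel}. Invariance for steps gives (\ref{approx}) with $\varphi(s)=G(\frac{L+s}2,\frac{L-s}2)$. The gain gives $|\varphi(-\log2)-\varphi(0)|\ge\gamma-2\eps\ge\gamma/2$.
\end{proof}

Taking $I=[0,L]$ in (\ref{local}), we obtain for every fixed $\gamma>0$ that
\begin{equation}\label{count}
n\ge(1-o(1))\frac{L\Lambda}{2\pi^2}\qquad\text{if }\Lambda\to\infty\text{ and }(\log\Lambda)^2=o(L).
\end{equation}
Indeed, we may assume $n\le L\Lambda$, and then the two corrections in (\ref{local}) are $o(L)$ and $o(\Lambda)$. In particular, no kinetic scheme with positive gain is exactly invariant on all scales. We now turn to sufficiency.

\begin{theorem}\label{thm:upper}
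There is an absolute constant $C$ such that, for $L\ge1$ and $\nu\ge C$, the ladder (\ref{ladder}) has at most $\nu(L+8\kappa)+3$ binding steps, has gain at least $1/40$, and is $\eps$-invariant on $[1,R]$ with $\eps=L^2e^{-\kappa^2+C\kappa}$, where $\kappa^2=2\pi^2\nu$.
\end{theorem}

\begin{proof}
The ladder has $A(u)=S(u)E-\mathrm{Id}$, where the stochastic matrices $E$ and $S(u)$ describe (\ref{ladder1}) and (\ref{ladder3}). All entries of $S(u)E$ are positive. Each rung corresponds to one column of $S(u)$, which depends affinely on $u/(u+e^{\hat p})$. Thus, $N$ is at most the number of rungs, which gives the first claim.

For invariance, let the ladder run from time $-\infty$, fix $t$, and condition on the clock. Number the last $T$ ticks before $t$ by $1,\dots,T$, where $T$ is chosen below. Let $v_j\in[0,L]$ be the value of $\log u$ at tick $j$, and $(X_j,\sigma_j)$ the state after it. Then $\sigma_j=1$ with probability $\mu(v_j-X_j)$, and $X_{j+1}=\clip(X_j+\sigma_j+\xi_j)$.

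The \emph{ideal chain} follows the same rules on $\RR$, without clipping, and with $\xi_j$ having the centered Gaussian density $g$ of variance $1/\kappa$. Let $f_j(x)$ be its probability of $\sigma_T=1$ given $X_j=x$. The number $f_1(v_1)$ does not change if the same $p$ is added to all $v_j$. It therefore suffices to show that the ladder satisfies
\begin{equation}\label{goal}
|\PP(\sigma_T=1)-f_1(v_1)|\le L^2e^{-\kappa^2+C\kappa}.
\end{equation}

\emph{Step 1: clipping is rare.} Let $V(x)=\exp(\kappa\operatorname{dist}(x,[0,L]))$, which clipping does not increase. Completing the square gives $\EE e^{\pm\kappa\xi}=e^{\kappa/2}$ for both kinds of noise, since $1\in\ZZ/\nu$. If $X_j=x\ge L+2\kappa$, then $\sigma_j=1$ has probability at most $e^{-2\kappa}$. From $V(x')\le1+e^{-\kappa x'}+e^{\kappa(x'-L)}$, we get $\EE V(X_{j+1})\le2+2e^{-\kappa/2}V(x)$. The case $x\le-2\kappa$ is symmetric. For all other $x$, we have $\EE V(X_{j+1})\le2e^{2\kappa^2+3\kappa/2}$. For large $\nu$, thus,
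\[
\EE[V(X_{j+1})\mid X_j]\le\tfrac12V(X_j)+e^{3\kappa^2}.
\]
It follows that $\EE V(X_j)\le2e^{3\kappa^2}$ for the ladder, which has been running forever. The same bound holds for the clipped version of the ideal chain, started at $v_1$ or at the ladder's $X_1$. Since $V(p_\pm)\ge e^{4\kappa^2}$, each step of these chains is clipped with probability at most $2e^{-\kappa^2}$.

\emph{Step 2: the rungs are almost invisible.} We have $f_T(x)=\mu(v_T-x)$ and, for $j<T$,
\[
f_j(x)=\sum_{\sigma=\pm1}\mu(\sigma(v_j-x))\int_\RR g(x'-x-\sigma)f_{j+1}(x')\,dx'.
\]
Here, $0\le f_{j+1}\le1$ on $\RR$, and $\int|g(s+ib)|\,ds=e^{\kappa b^2/2}$. Hence, every $f_j$ extends analytically to $|\im x|<\pi-1/\nu$, with $|f_j|\le4\nu e^{\pi^2\kappa/2}$. This bound does not depend on $j$ or on the input.

For $c\in\ZZ/\nu$, apply (\ref{trapezoid}) to $g(x-c)f_j(x)$ and to $g(x-c)$, with $M=4\nu e^{\pi^2\kappa}$, and take the quotient. This shows that the values of $\EE f_j(c+\xi)$ for the two kinds of noise differ by at most $e^{-\kappa^2+C\kappa}$. Together with Step~1, the ladder satisfies $|\EE f_{j+1}(X_{j+1})-\EE f_j(X_j)|\le e^{-\kappa^2+C\kappa}$. Summing over $j$ gives
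\begin{equation}\label{discretization}
|\PP(\sigma_T=1)-\EE f_1(X_1)|\le Te^{-\kappa^2+C\kappa}.
\end{equation}

\emph{Step 3: the initial state is forgotten.} We couple two clipped ideal chains, started at $X_1$ and at $v_1$. In each step, we draw both signs from the same uniform random number. The sign of the upper chain is then at most that of the lower one, so their distance $d$ becomes $d$ or $|d-2|$. We generate the two noise terms by Brownian paths which are mirror images until the chains meet, and equal afterwards \cite{Lindvall1986}. Meanwhile, the distance moves as a Brownian motion with variance $4/\kappa$ per step, stopped at zero. Clipping does not increase the distance, and chains which have met stay together.

As long as all steps start with $d\ge1$, the distance can thus only grow through this Brownian motion. Let $H=p_+-p_-$ and $T_0=\lceil\kappa H^2\rceil$, and let $Z$ be standard normal. Over $T_0$ steps, the Brownian motion falls by $H$ with probability at least $\PP(Z\le-1/2)>0.3$. In this event, one of the first $T_0+1$ steps starts with $d<1$. In such a step, the distance after drawing the signs is at most $2$, and the chains meet with probability at least $\PP(Z\le-\sqrt\kappa)\ge e^{-\kappa}$.

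Whatever the positions and the input, the chains therefore meet within $T_0+1$ steps with probability at least $0.3e^{-\kappa}$. We choose
\[
T=1+\lceil4\kappa^2e^\kappa\rceil(T_0+1)\le L^2e^{C\kappa}.
\]
The chains then differ at tick $T$ with probability at most $e^{-\kappa^2}$. Removing the clipping by Step~1, we get $|\EE f_1(X_1)-f_1(v_1)|\le(4T+1)e^{-\kappa^2}$. With (\ref{discretization}), this proves (\ref{goal}).

\emph{Step 4: the gain.} Let $X$ be the rung in the steady state for $u=1$. Then $\EE[\sigma\mid X]=-\tanh(X/2)$, and stationarity gives $\EE X^2\le\EE(X+\sigma+\xi)^2$. Thus, $2\EE[X\tanh(X/2)]\le1+\EE\xi^2\le4/3$ for large $\nu$. Since $|\tanh s|\le|s|$, it follows that $\EE\tanh^2(X/2)\le1/3$. With $b=\mu(-X)$, we obtain
\[
\Delta:=\EE[\mu(\log2-X)-\mu(-X)]=\EE\frac{b(1-b)}{1+b}\ge\frac{1-\EE\tanh^2(X/2)}8\ge\frac1{12}.
\]
Now run the stationary ladder and the ladder after the step from $1$ to $2$ with the same random numbers. At each tick, doubling the input would change the sign drawn by the stationary ladder with probability $\Delta$. The two ladders agree until this first happens. After $j\ge1$ ticks, the probability of $\sigma=1$ is therefore at least $y(0)+\Delta-(j-1)\Delta$. Averaging over the number of ticks up to $t=\log2$ gives $y(t)-y(0)\ge(1-\log2)\Delta>1/40$.
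\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in (i) follows from (\ref{count}) and $n\le N$, and only uses steps. For the upper bound, take the least $\nu$ with $L^2e^{-\kappa^2+C\kappa}\le\eps$. Since $\log L=o(\Lambda)$, we have $\kappa^2=(1+o(1))\Lambda$. Since $\Lambda=o(L^2)$, we have $\kappa=o(L)$. Theorem~\ref{thm:upper} then gives (\ref{law}).

For (ii), fix $r$ and split $[0,L]$ into $r$ disjoint intervals of equal length. For each of them, the sum in (\ref{local}) is at least $(1-o(1))N/r$. There are $n\le N$ terms in total, and each is at most one. Hence, each interval contains a fraction $1/r+o(1)$ of the numbers $\log|K_k|$, and the average of $|\arg K_k|$ tends to zero. Since $r$ was arbitrary, the claim follows.
\end{proof}

The proof also explains the constant. By (\ref{key}), the product $\prod_k|\sqrt u-\sqrt{K_k}|/|\sqrt u+\sqrt{K_k}|$ has to be about as small as $\sqrt\eps$ around every level $u$ away from the ends of the range. On the logarithmic axis, its negative logarithm must thus enclose an area of about $L\Lambda/2$. A single dissociation constant supplies an area of at most $\pi^2$, with equality only if it is real and positive.

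\section{Examples}
\subsection{A mass-action realization}
The ladder uses Michaelis--Menten probabilities. Elementary binding reactions achieve the same price once a bound on the speed of the input is given, however large this bound is.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\mathcal V=\mathcal V(R)\ge L$ be finite. The value (\ref{law}) is unchanged if only mass-action schemes are admitted and invariance is required for the inputs whose logarithm has total variation at most $\mathcal V$ on every time interval of length one.
\end{proposition}

\begin{proof}
These inputs include all steps, so the lower bound still applies. For the upper bound, take a ladder with error $\eps/2$, and add one waiting state per rung, which is entered by the update (\ref{ladder1}). It is left towards $(\hat p,+1)$ at rate $\omega e^{-\hat p}u$ and towards $(\hat p,-1)$ at rate $\omega$, and it does not contribute to the output. This is a mass-action scheme with at most one binding step per rung.

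With $z$ the probabilities of the waiting states and $\Omega=\operatorname{diag}(\omega(1+e^{-\hat p}u))$, its equations are $\dot z=Ex-\Omega z$ and $\dot x=S\Omega z-x$. In particular, $\|z\|_1\le1/\omega$. The probability vector $\tilde x=x+Sz$ satisfies
\[
d\tilde x=A(u)\tilde x\,dt-A(u)Sz\,dt+(dS)z,
\]
with $A(u)$ the matrix of the ladder. The last two terms have zero sum, and total norm at most $(2+\mathcal V)/\omega$ per unit time. The entries of $S(u)E$ have a positive lower bound for $u\in[1,R]$. The ladder therefore contracts zero-sum vectors exponentially, uniformly in the input. Integrating from $-\infty$, the outputs of the two schemes differ by at most $C'(1+\mathcal V)/\omega$ at all times, with $C'$ depending only on the ladder. For large $\omega$, the error is at most $\eps$ and the gain is at least $1/50$.
\end{proof}

\subsection{Two-stage feed-forward schemes}\label{sec:ff}
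An incoherent feed-forward loop stores a past value of the input and compares the present input with it. As a finite counterpart, consider schemes with two output states, ``on'' and ``off'', and any number of memory states $j$. Every state is left at rate one. From either output state, the scheme moves to $j$ with probability $\alpha_j(u)$. From $j$, it moves to ``on'' with probability $\beta_j(u)$, and otherwise to ``off''. The output is the probability of ``on''. The functions $\alpha_j$ and $\beta_j$ are arbitrary rational probabilities, but the result of a comparison never affects the next memory.

\begin{proposition}\label{prop:ff}
Fix $0<\gamma\le1/50$, and let $\Lambda\to\infty$ with $\Lambda=o(L)$. Among the two-stage schemes with gain at least $\gamma$ which are $\eps$-invariant on $[1,R]$, the least number of binding steps is $(1+o(1))L\Lambda/\pi^2$.
\end{proposition}

\begin{proof}
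Let $G(p,q)=\sum_j\alpha_j(e^p)\beta_j(e^q)$. If $t_1<t_2$ are the last two jump times before $t$, then $y(t)=\frac12\EE\,G(\log u(t_1),\log u(t_2))$. For the step from $e^p$ to $e^q$, this reads
\begin{equation}\label{ffstep}
2y(t)=e^{-t}G(p,p)+te^{-t}G(p,q)+(1-e^{-t}-te^{-t})G(q,q).
\end{equation}

For necessity, note that $G(p,p)$ varies by at most $2\eps$ on $[0,L]$. By (\ref{ffstep}) with $t=1$, a common shift of $p$ and $q$ within $[0,L]$ changes $G(p,q)$ by at most $4e\eps\le11\eps$. For small $\eps$, the gain and (\ref{ffstep}) give $|G(p,p+\log2)-G(p,p)|\ge\gamma$ for some $p$. As in the proof of Theorem~\ref{thm:lower}, Lemma~\ref{lem:kernel} now applies with error $11\eps$, both to $G(p,q)$ and to $G(q,p)$. The least common denominators of the $\alpha_j$ and of the $\beta_j$ thus both have degrees satisfying (\ref{count}).

The two stages occupy disjoint rows and columns of $A(u)+\mathrm{Id}$. The McMillan degree \cite{Kailath1980} of $A$ is therefore at least the sum of these two degrees. It is at most $N$, by (\ref{steps}) and subadditivity.

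For sufficiency, take $\beta_j(u)=\mu(\log u-j/\nu)$ and $\alpha_j=\beta_j-\beta_{j+1}$ for $j/\nu\in[-m,L+m]$. Add the omitted tails of the sum $\sum_{j\in\ZZ}(\beta_j-\beta_{j+1})=1$ to the first and the last $\alpha_j$. Each memory state requires at most two binding steps. Up to $O(e^{-m})$, the value $G(p,q)$ on $[0,L]^2$ is the sum in (\ref{trapezoid}) for
\[
F(x)=\nu\,[\mu(p-x)-\mu(p-x-1/\nu)]\,\mu(q-x).
\]
Since $|\mu'(s)|\le C\nu^2e^{-|\re s|}$ in the strip, we can take $M=C\nu^3$. The integral of $F$ only depends on $p-q$. The scheme is thus invariant with error $O(e^{-m}+\nu^3e^{-2\pi^2\nu})$, and $m=\Lambda+C$ and $\nu=(1+o(1))\Lambda/(2\pi^2)$ suffice.

As $\nu\to\infty$, the integral of $F$ tends to $1/2$ for $q=p$, and to $2-2\log2$ for $q=p+\log2$. By (\ref{ffstep}), the response to a doubling at $t=1$ tends to $(3/2-2\log2)/(2e)>1/50$.
\end{proof}

Where both Theorem~\ref{thm:main} and Proposition~\ref{prop:ff} apply, this feed-forward design thus costs twice as much as feedback. It needs one set of binding steps to store the input and another one to compare with it. In the ladder (\ref{ladder}), the same binding event produces the output and corrects the estimate. Together with (\ref{count}), the proposition also shows that the price has order $L\Lambda$ when $\eps\to0$ arbitrarily slowly.

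\subsection{Equilibrium receptors and small networks}
Consider a receptor at thermodynamic equilibrium with a ligand of concentration $u$. The steady-state probability of state $i$ is then proportional to $c_iu^{n_i}$, with $n_i$ the number of bound ligands. Thus, $D$ divides the binding polynomial $\sum_ic_iu^{n_i}$, and $n$ is at most the number of binding sites. For fixed gain and in the limit of (\ref{count}), an $\eps$-invariant equilibrium receptor therefore needs at least $(1-o(1))L\Lambda/(2\pi^2)$ binding \emph{sites}. Additional conformations or modification states cannot replace them. In contrast, the mass-action ladder handles one ligand molecule at a time, and it is driven out of equilibrium.

Similarly, consider an irreducible stochastic reaction network with $d$ species and at most $M$ copies of each. Let its propensities be affine in $u$, and its output be the mean of an observable with values in $[0,1]$. Its master equation is a mass-action scheme with $N\le(M+1)^d$. For fixed gain, (\ref{count}) thus gives a lower bound on $(M+1)^d$, even if the deterministic rate equations of the network are exactly scale-invariant.

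\section{Discussion}
For differential equations, a single integrator provides exact invariance on all scales. For kinetic schemes, range and accuracy both have a price, and the two prices multiply. In the limit of Theorem~\ref{thm:main}, each decade of range costs $(\log10)^2/(2\pi^2)\approx0.27$ binding steps per decimal digit of accuracy. To leading order, no architecture is cheaper than estimating the scale by integral feedback and dividing by the estimate. The mechanism identified in \cite{Lang2021} is thus optimal in a setting where the exact symmetry behind its derivation no longer exists.

Our results are asymptotic. We did not optimize the constants in the correction terms, and the bounds should not be read as numerical predictions for a particular receptor. Theorem~\ref{thm:main}(ii) determines the distribution of the effective dissociation constants of an optimal scheme, but not its wiring. Likewise, the factor of two in Proposition~\ref{prop:ff} is only proved for the two-stage class.

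The sharp constant remains open for large gains, for errors which vanish very slowly compared with the growth of the range, and for mass-action schemes exposed to arbitrarily fast inputs. The lower bound (\ref{count}) holds in all three cases. We also do not know whether a stochastic mass-action network with unbounded copy numbers can be exactly scale-invariant.

\end{document}
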